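\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Cop}{\mathsf{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\langle #1 \rangle}

\begin{document}

\title{A short proof of effective metastability for a method of alternating resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinis and Pinto studied rates of metastability for the method of alternating resolvents of Boikanyo and Moro\c{s}anu. We give a short, self-contained proof of such a rate under the weaker of their two sets of conditions. A pigeonhole argument selects a point near which the iterates will stay, and a single linear recursion shows that they do. Neither Maing\'e's lemma, nor a preliminary proof of asymptotic regularity, nor the variational inequality for the projection is needed. The rate depends on a function majorizing the resolvent parameters. We show that this dependence, which is missing from one of the bounds in Dinis and Pinto's preprint, cannot be dropped.
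\end{abstract}

\section{Introduction}

In this paper we give a short proof that the method of alternating resolvents has an effective and uniform rate of metastability.

Let $\A$ and $\B$ be maximal monotone operators on a real Hilbert space $H$, and suppose that $S:=\A^{-1}(0)\cap\B^{-1}(0)$ is nonempty. To approximate a point of $S$, Boikanyo and Moro\c{s}anu \cite{BM13} proposed the iteration
\begin{equation}\label{MAR}\tag{\textsf{MAR}}
\begin{cases}
x_{2n+1}=J_{\beta_n}^{\A}\left(\alpha_n u+(1-\alpha_n)x_{2n}+e_n\right)\\[1mm]
x_{2n+2}=J_{\mu_n}^{\B}\left(\lambda_n u+(1-\lambda_n)x_{2n+1}+e'_n\right)
\end{cases}
\end{equation}
with $u,x_0\in H$, weights $\alpha_n,\lambda_n\in(0,1)$, parameters $\beta_n,\mu_n>0$ and errors $e_n,e'_n\in H$. Its exact version starts at $y_0=x_0$ and reads
\begin{equation}\label{MARs}\tag{\textsf{MAR}$^\star$}
\begin{cases}
y_{2n+1}=J_{\beta_n}^{\A}\left(\alpha_n u+(1-\alpha_n)y_{2n}\right)\\[1mm]
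y_{2n+2}=J_{\mu_n}^{\B}\left(\lambda_n u+(1-\lambda_n)y_{2n+1}\right).
\end{cases}
\end{equation}
Their first convergence proof required $\beta_{n+1}/\beta_n\to1$ and $\mu_{n+1}/\mu_n\to1$. They removed this requirement in \cite{BM12}, where the result for the exact iteration is the following.

\begin{theorem}[\cite{BM12}]\label{t:BM}
Suppose that $\alpha_n\to0$, $\lambda_n\to0$, one of the series $\sum\alpha_n$, $\sum\lambda_n$ diverges, and $\inf_n\min\{\beta_n,\mu_n\}>0$. Then $(y_n)$ converges strongly to the point of $S$ nearest to $u$.
\end{theorem}

A finitary form of this theorem asks for a \emph{rate of metastability} \cite{K08,T08}, that is, a functional $\Phi$ with
\begin{equation}\label{e:meta}
\forall k\in\N\,\forall f:\N\to\N\,\exists n\leq\Phi(k,f)\,\forall i,i'\in[n,f(n)]\left(\norm{y_i-y_{i'}}\leq\frac1{k+1}\right).
\end{equation}
Using proof mining, Dinis and Pinto \cite{DP} computed two such functionals. The first assumes the conditions on the ratios (Corollary~3.3 and Remark~3.9 there). The second, their main result, does not (Theorem~4.3 there).\footnote{All numbering in, and comments on, \cite{DP} refer to the arXiv version of January 2021. We have not compared it with the journal version.} Our Theorem~\ref{t:main} gives one rate for both situations.

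One correction to the statement is necessary. The first functional in \cite{DP} depends on a function $t$ with $\beta_n,\mu_n\leq t(n)$, but the second does not, and for that reason it is not valid as printed (Proposition~\ref{p:counter}). Our rate depends on $t$. No iteration is excluded by this, since such a function always exists.

The proofs known to us under conditions as weak as those of Theorem~\ref{t:BM} rest on a lemma of Maing\'e \cite{M08}, either directly or through a consequence such as the lemma of Saejung and Yotkaew \cite{SY}. They argue in one way if the distance to the prospective limit eventually decreases, and in another way if it does not. Both branches are made quantitative in \cite{DP} and, for a single operator, by Kohlenbach \cite{K20} and Sipo\c{s} \cite{S22}. Under stronger conditions one may instead prove asymptotic regularity first and deduce metastability from it, as in \cite[Section~3]{DP} and, for other Halpern-type iterations, in \cite{KL} and the recent \cite{DL}.

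We take neither route. Each iteration lowers the squared distance to an almost zero by about the squared length of the step, and adds a term coming from the anchor $u$. For a suitable almost zero, the anchor term is at most $\eps$ plus a constant times the squared lengths of the last two steps. The constant is large, but the term carries the weight $\alpha_n$ or $\lambda_n$, which tends to zero. So the decrease eventually absorbs everything except $\eps$, and a linear recursion remains.

Several ingredients are borrowed. Finding an approximate nearest point by pigeonhole goes back to Kohlenbach \cite{K11}; see also \cite{FLP}. Lemma~\ref{l:step} rearranges the basic estimate of \cite{BM12,DP}, with the anchor term written as a difference of squared distances, as is done in CAT(0) spaces \cite{Sae,KL}. The alternative between long and short steps in Lemma~\ref{l:anchor} also underlies Maing\'e's method. Bounds on the anchor term by a residual appear in \cite[Lemma~3.3]{S22} and \cite[Lemma~4.7]{DL}, where they are applied once the residual is known to be small. Finally, Lyapunov functions containing the last step are familiar from inertial methods \cite{AA}. Our contribution is the absorption just described, thanks to which one never has to show that the steps are small.

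The paper is organized as follows. Section~\ref{s:prelim} fixes the notation, and Section~\ref{s:main} contains the main theorem and its proof. Section~\ref{s:t} shows that $t$ is needed, and Section~\ref{s:errors} treats \eqref{MAR}. In Section~\ref{s:final} we recover Theorem~\ref{t:BM} and compare the argument with that of \cite{DP}.

\section{Preliminaries}\label{s:prelim}

\subsection{Monotone operators and resolvent functions}

We use only the following standard facts about a maximal monotone operator $\Cop$ on $H$; see \cite{BC}. If $w\in\Cop(v)$ and $w'\in\Cop(v')$, then $\ip{w-w',v-v'}\geq0$. For $c>0$, the resolvent $J^{\Cop}_c:=(\Id+c\,\Cop)^{-1}$ is a nonexpansive map from $H$ to $H$. By definition,
\begin{equation}\label{e:res}
v=J^{\Cop}_c(z)\iff\frac{z-v}{c}\in\Cop(v),
\end{equation}
so the fixed points of $J^{\Cop}_c$ are the zeros of $\Cop$.

\begin{notation}
We merge the two lines of \eqref{MARs} by setting
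\[
(\gamma_{2n},c_{2n},\Cop_{2n}):=(\alpha_n,\beta_n,\A),\qquad(\gamma_{2n+1},c_{2n+1},\Cop_{2n+1}):=(\lambda_n,\mu_n,\B).
\]
With $z_i:=\gamma_iu+(1-\gamma_i)y_i$ we then have $y_{i+1}=J^{\Cop_i}_{c_i}(z_i)$. We write $h_i:=\norm{y_{i+1}-y_i}$.
\end{notation}

Fix $q\in S$ and an integer $N\geq\max\{1,\norm{u-q},\norm{x_0-q}\}$, and let $B_N$ be the closed ball with centre $q$ and radius $N$. This ball is convex, and the resolvents of $\A$ and $\B$ map it into itself. Hence it contains every $y_i$ and every $z_i$.

\subsection{Quantitative notions}

A function $\N\to\N$ is called \emph{monotone} if it is nondecreasing, and $g^{(r)}$ denotes the $r$-th iterate of $g$. As in \cite{DP}, the assumptions on the parameters are expressed through an integer $R\geq1$ and monotone functions $a,\ell,{\rm A},t:\N\to\N$ such that, for all $k,n\in\N$:
\begin{enumerate}[($Q_1$)]
\item $\alpha_n\leq\frac1{k+1}$ if $n\geq a(k)$;
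\item $\lambda_n\leq\frac1{k+1}$ if $n\geq\ell(k)$;
\item $\sum_{i=0}^{{\rm A}(k)}(\alpha_i+\lambda_i)\geq k$;
\item $\min\{\beta_n,\mu_n\}\geq\frac1R$;
\item $\max\{\beta_n,\mu_n\}\leq t(n)$.
\end{enumerate}
A rate of divergence for either $\sum\alpha_n$ or $\sum\lambda_n$ satisfies $(Q_3)$. Data satisfying $(Q_1)$--$(Q_5)$ exist exactly when the hypotheses of Theorem~\ref{t:BM} hold. We abbreviate $J^{\Cop}:=J^{\Cop}_{1/R}$.

A \emph{quasi-rate of asymptotic regularity} is a functional $\eta$ such that for all $k\in\N$ and $f:\N\to\N$
\[
\exists n\leq\eta(k,f)\,\forall i\in[n,f(n)]\,\forall\Cop\in\{\A,\B\}\left(\norm{J^{\Cop}(y_i)-y_i}\leq\frac1{k+1}\right).
\]

\subsection{A quantitative lemma}

The next computation is standard; compare \cite[Lemma~5.2]{KL}.

\begin{lemma}\label{l:rec}
Assume $(Q_3)$. Let $m,p\in\N$, $b\geq2$ and $D\geq0$, and put $\theta[b](m):=2{\rm A}(m+\lceil\ln b\rceil)+2$. Suppose that real numbers $r_i$ and $\delta_i\geq0$ satisfy $r_m\leq D$ and
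\begin{equation}\label{e:rec}
r_{i+1}\leq(1-\gamma_i)r_i+\delta_i\qquad(m\leq i<p).
\end{equation}
Then $r_i\leq D/b+\sum_{l=m}^{p-1}\delta_l$ for all $i\in[\theta[b](m),p]$.
\end{lemma}
\begin{proof}
For such $i$, condition $(Q_3)$ gives $\sum_{l<i}\gamma_l\geq m+\ln b$. As $\gamma_l\leq1$, it follows that $i>m$ and $\sum_{l=m}^{i-1}\gamma_l\geq\ln b$. Iterating \eqref{e:rec} gives $r_i\leq D\prod_{l=m}^{i-1}(1-\gamma_l)+\sum_{l=m}^{i-1}\delta_l$, and the product is at most $1/b$ because $1-\gamma_l\leq e^{-\gamma_l}$.
\end{proof}

\section{Metastability for \texorpdfstring{\eqref{MARs}}{MAR*}}\label{s:main}

We first list the functions which make up the rate.

\begin{definition}\label{d:rate}
Given $k\in\N$ and $f:\N\to\N$, let $M:=12N^2(k+1)^2$ and $\theta:=\theta[6M]$, and define
\begin{enumerate}[$(i)$]
\item $\nu(j):=2\max\{a(10N^2j^2),\ell(10N^2j^2)\}+1$;
\item $g(j):=j+8MR\,(p_j+1)\,t(p_j)$, where $p_j:=f(\theta(\nu(j)))$;
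\item $\Phi(k,f):=\theta\big(\nu\big(g^{(M)}(1)\big)\big)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{t:main}
Let $(y_n)$ be generated by \eqref{MARs}, and assume $(Q_1)$--$(Q_5)$. For all $k\in\N$ and $f:\N\to\N$ there are $n\leq\Phi(k,f)$ and $x\in B_N$ such that
\begin{equation}\label{e:close}
\forall i\in[n,f(n)]\left(\norm{y_i-x}\leq\frac1{2(k+1)}\right).
\end{equation}
In particular, $\Phi$ satisfies \eqref{e:meta}. Moreover, for $\Cop\in\{\A,\B\}$,
\begin{equation}\label{e:extra}
\norm{J^{\Cop}(x)-x}\leq\frac1{k+1}\qquad\text{and}\qquad\norm{u-x}^2\leq\norm{u-q}^2+\frac1{k+1}.
\end{equation}
\end{theorem}

\begin{corollary}
Under $(Q_1)$--$(Q_5)$, the functional $(k,f)\mapsto\Phi(2k+1,f)$ is a quasi-rate of asymptotic regularity.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main} with $2k+1$ in place of $k$, and use $\norm{J^{\Cop}(y_i)-y_i}\leq2\norm{y_i-x}+\norm{J^{\Cop}(x)-x}$.
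\end{proof}

\subsection{Two inequalities}

In this subsection only $(Q_4)$ is assumed. We measure how nearly a point is a common zero directly on the graphs of the operators.

\begin{definition}\label{d:S}
For an integer $j\geq1$, let $S_j$ be the set of those $x\in B_N$ such that, for each $\Cop\in\{\A,\B\}$, there are $v\in B_N$ and $w\in\Cop(v)$ with
\[
\norm{x-v}\leq\frac1j\qquad\text{and}\qquad\norm{w}\leq\frac Rj.
\]
Put $d_j:=\inf\{\norm{u-x}^2:x\in S_j\}$.
\end{definition}

The sets $S_j$ decrease and contain $q$, so
\begin{equation}\label{e:d}
0\leq d_1\leq d_2\leq\dots\leq\norm{u-q}^2\leq N^2.
\end{equation}

\begin{lemma}\label{l:step}
Let $L\geq1$, $x\in S_L$ and $i\in\N$, and put $\delta_i:=8NRc_i/L$. Then
\[
\norm{y_{i+1}-x}^2\leq(1-\gamma_i)\left(\norm{y_i-x}^2-h_i^2\right)+\gamma_i\left(\norm{u-x}^2-\norm{u-y_{i+1}}^2\right)+\delta_i.
\]
\end{lemma}
\begin{proof}
Write $y:=y_{i+1}$. The function
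\[
\varphi(z):=\norm{z-x}^2-\norm{z-y}^2=\norm{y-x}^2+2\ip{z-y,y-x}
\]
is affine, so the right-hand side of the claim is $\varphi(z_i)+\delta_i$. It therefore suffices to show that $\ip{z_i-y,y-x}\geq-\delta_i/2$. Take $v,w$ witnessing $x\in S_L$ for the operator $\Cop_i$. By \eqref{e:res} and monotonicity, $\ip{z_i-y,y-v}\geq c_i\ip{w,y-v}$. Since $y,v,z_i\in B_N$ and $Rc_i\geq1$,
\[
\ip{z_i-y,y-x}\geq c_i\ip{w,y-v}+\ip{z_i-y,v-x}\geq-\frac{2N(Rc_i+1)}{L}\geq-\frac{\delta_i}2.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:anchor}
If $i,j\geq1$ and $\gamma_{i-1},\gamma_i\leq\frac1{4Nj}$, then
\[
d_j-\norm{u-y_{i+1}}^2\leq4N^2j^2\left(h_{i-1}^2+h_i^2\right).
\]
\end{lemma}
\begin{proof}
The left-hand side is at most $N^2$, so we may assume that $h_{i-1},h_i\leq\frac1{2j}$. For $l\in\{i-1,i\}$, put $v:=y_{l+1}$ and $w:=(z_l-y_{l+1})/c_l\in\Cop_l(v)$. Then
\[
\norm{y_{i+1}-v}\leq h_i\leq\frac1j\qquad\text{and}\qquad\norm w\leq R\,(h_l+2N\gamma_l)\leq\frac Rj.
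\]
As $\{\Cop_{i-1},\Cop_i\}=\{\A,\B\}$, this shows that $y_{i+1}\in S_j$. So the left-hand side is at most $0$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $\eps:=N^2/M=\frac1{12(k+1)^2}$.

\emph{Step 1: the point $x$.} As $j$ runs through $1,g(1),\dots,g^{(M)}(1)$, the $M+1$ differences $d_{g(j)}-d_j$ add up to at most $N^2=M\eps$, by \eqref{e:d}. So one of them is smaller than $\eps$. Fix the corresponding $j\leq g^{(M)}(1)$, put $L:=g(j)$, and choose
\begin{equation}\label{e:x}
x\in S_L\qquad\text{with}\qquad\norm{u-x}^2\leq d_j+\eps.
\end{equation}

\emph{Step 2: the recursion.} Put $m:=\nu(j)$, $n:=\theta(m)$ and $p:=f(n)=p_j$. Since $\theta$ and $\nu$ are monotone, $n\leq\Phi(k,f)$. Let $i\geq m$. By $(Q_1)$ and $(Q_2)$ we have $\gamma_{i-1},\gamma_i\leq\frac1{10N^2j^2}$. Hence Lemma~\ref{l:anchor} applies, and $4N^2j^2\gamma_i\leq\frac12-\gamma_i$. Together with \eqref{e:x}, this gives
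\[
\gamma_i\left(\norm{u-x}^2-\norm{u-y_{i+1}}^2\right)\leq\gamma_i\eps+\left(\tfrac12-\gamma_i\right)\left(h_{i-1}^2+h_i^2\right).
\]
Inserting this in Lemma~\ref{l:step}, and using $\frac12-\gamma_i\leq\frac12(1-\gamma_i)$ for the coefficient of $h_{i-1}^2$, we obtain
\[
\norm{y_{i+1}-x}^2+\tfrac12h_i^2\leq(1-\gamma_i)\left(\norm{y_i-x}^2+\tfrac12h_{i-1}^2\right)+\gamma_i\eps+\delta_i.
\]
In other words, $r_i:=\norm{y_i-x}^2+\frac12h_{i-1}^2-\eps$ satisfies \eqref{e:rec}.

\emph{Step 3: conclusion.} We have $r_m\leq6N^2$. By $(Q_5)$ and the definition of $L$,
\[
\sum_{l=m}^{p-1}\delta_l\leq\frac{8NR\,p\,t(p)}{L}\leq\frac NM\leq\eps.
\]
Lemma~\ref{l:rec} with $b=6M$ now yields, for all $i\in[n,f(n)]$,
\[
\norm{y_i-x}^2\leq r_i+\eps\leq\frac{6N^2}{6M}+2\eps=3\eps=\frac1{4(k+1)^2}.
\]
This proves \eqref{e:close}.

The second part of \eqref{e:extra} follows from \eqref{e:d} and \eqref{e:x}. For the first, take $v,w$ witnessing $x\in S_L$ for $\Cop$. Then $v=J^{\Cop}(v+w/R)$ by \eqref{e:res}, so $\norm{J^{\Cop}(x)-x}\leq\norm{x-v-w/R}+\norm{v-x}\leq3/L$. This is at most $\frac1{k+1}$, because $t\geq1$ and hence $L\geq8M$.
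\end{proof}

\subsection{Conditional metastability}

In \cite[Theorem~3.2 and Corollary~3.3]{DP}, quasi-rates for asymptotic regularity and for $h_i\to0$ are assumed in place of $(Q_1)$ and $(Q_2)$. Our argument covers this variant too, and needs only the first of the two quasi-rates.

\begin{proposition}
Assume $(Q_3)$--$(Q_5)$. Let $\eta$ be a quasi-rate of asymptotic regularity such that $\eta(\cdot,f)$ is monotone whenever $f$ is. Then the conclusions of Theorem~\ref{t:main} hold for all monotone $f$, with $\nu(j):=\eta(j,f\circ\theta)$ in Definition~\ref{d:rate}.
\end{proposition}
\begin{proof}
Only Step~2 changes. Take the $m\leq\nu(j)$ provided by $\eta$ for $j$ and $f\circ\theta$. Put $n:=\theta(m)\leq\Phi(k,f)$ and $p:=f(n)\leq p_j$. For $i\in[m,p]$, the choices $v=J^{\Cop}(y_i)$ and $w=R(y_i-v)$ show that $y_i\in S_j$, so $\norm{u-x}^2-\norm{u-y_i}^2\leq\eps$ by \eqref{e:x}. By Lemma~\ref{l:step}, the numbers $r_i:=\norm{y_i-x}^2-\eps$ satisfy \eqref{e:rec}.
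\end{proof}

\section{The need for condition \texorpdfstring{$(Q_5)$}{(Q5)}}\label{s:t}

The functional in \cite[Theorem~4.3]{DP} is built only from $a$, $\ell$, ${\rm A}$, a bound $N\geq\max\{2\norm{u-q},\norm{x_0-q},\norm q\}$, and a function $\mathcal P$ with $\alpha_n+\lambda_n\geq1/\mathcal P(n)$. The function $t$ disappears in the estimates preceding Subsection~4.1 of that paper, which use $\mu_mR\leq1$, whereas $(Q_4)$ gives $\mu_mR\geq1$. The next result shows that no functional of those data and $R$ can be a rate of metastability, since all the instances in it share the same data.

\begin{proposition}\label{p:counter}
Let $H=\R$, $u=1$, $x_0=0$ and $\alpha_n=\lambda_n=\frac1{n+2}$. For every $K\in\N$ there are maximal monotone operators $\A,\B$ with $S=\{0\}$, and parameters $\beta_n,\mu_n\geq1$, such that
\[
\forall n\leq K\,\exists i,i'\in[n,8n+4]\left(|y_i-y_{i'}|>\tfrac14\right).
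\]
\end{proposition}
\begin{proof}
For $\sigma\in(0,1]$, take $\A=\B=\sigma\Id$ and $\mu_n=1$. Let $\beta_n=\sigma^{-2}$ if $n\in\{1,2,4,8,\dots\}$, and $\beta_n=1$ otherwise. The resolvents with parameters $1$ and $\sigma^{-2}$ are multiplication by $\frac1{1+\sigma}$ and by $\frac\sigma{1+\sigma}$, respectively. Hence, as $\sigma\to0$, each $y_i$ tends to a limit $\bar y_i$. These limits satisfy $\bar y_{2m+1}=0$ when $m$ is a power of $2$, and $1-\bar y_{i+1}=(1-\gamma_i)(1-\bar y_i)$ at all other steps. If $m$ is a power of $2$, then
\[
1-\bar y_{4m}=\prod_{i=2m+1}^{4m-1}(1-\gamma_i)\leq\prod_{l=m}^{2m-1}(1-\lambda_l)=\frac{m+1}{2m+1}\leq\frac23,
\]
so $\bar y_{4m}-\bar y_{2m+1}\geq\frac13$. Choose $\sigma$ so small that $y_{4m}-y_{2m+1}>\frac14$ for all such $m\leq2K+1$. For each $n\leq K$ there is a power of $2$ with $n<m\leq2n+1$, and then $2m+1$ and $4m$ lie in $[n,8n+4]$.
\end{proof}

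\section{A generalization with error terms}\label{s:errors}

The passage from \eqref{MARs} to \eqref{MAR} is that of \cite[Sections~5 and~6]{DP}, and does not depend on how the rate for $(y_n)$ was found. We record it for summable errors.

\begin{corollary}
Assume $(Q_1)$--$(Q_5)$. Let an integer $D\geq1$ and a function ${\rm E}:\N\to\N$ satisfy
\[
\sum_{n\geq0}(\norm{e_n}+\norm{e'_n})\leq D\qquad\text{and}\qquad\sum_{n>{\rm E}(k)}(\norm{e_n}+\norm{e'_n})\leq\frac1{k+1}\quad(k\in\N).
\]
Then $\norm{x_i-y_i}\leq\frac1{k+1}$ for all $i\geq\rho(k):=\theta[2D(k+1)](2{\rm E}(2k+1)+2)$. Consequently $(x_n)$ has the rate of metastability $\max\{m,\Phi(2k+1,f_m)\}$, where $m:=\rho(4k+3)$ and $f_m(n):=f(\max\{n,m\})$.
\end{corollary}
\begin{proof}
By nonexpansiveness, $r_i:=\norm{x_i-y_i}$ satisfies the inequality in \eqref{e:rec} for every $i$, with $\delta_{2n}=\norm{e_n}$ and $\delta_{2n+1}=\norm{e'_n}$. Since $r_0=0$, we get $r_i\leq D$ for all $i$, and Lemma~\ref{l:rec} gives the first claim. Now take $n_0$ as in \eqref{e:meta} for $2k+1$ and $f_m$, and let $n:=\max\{n_0,m\}$. For $i,i'\in[n,f(n)]\subseteq[n_0,f_m(n_0)]$ we have $\norm{x_i-x_{i'}}\leq r_i+\norm{y_i-y_{i'}}+r_{i'}\leq\frac1{k+1}$.
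\end{proof}

\section{Final remarks}\label{s:final}

Theorem~\ref{t:main} gives back Theorem~\ref{t:BM}, including the identification of the limit. If $(y_n)$ were not a Cauchy sequence, then for some $k$ every $n$ would admit $i,i'\geq n$ with $\norm{y_i-y_{i'}}>\frac1{k+1}$, and $f(n):=\max\{i,i'\}$ would contradict \eqref{e:meta}. So $y_n\to y$ for some $y\in H$. For each $k$, apply Theorem~\ref{t:main} with $f(n):=\max\{n,k\}$. The resulting point $x$ lies within $\frac1{2(k+1)}$ of some $y_i$ with $i\geq k$, so these points tend to $y$. Passing to the limit in \eqref{e:extra} gives $y\in S$ and $\norm{u-y}\leq\norm{u-q}$. As $q\in S$ was arbitrary, $y$ is the point of $S$ nearest to $u$.

The proof in \cite[Section~4]{DP} starts from an approximate variational inequality for the projection. In its first case it uses the metastability of monotone sequences, then asymptotic regularity, then a quantitative form of Xu's lemma. In its second case it uses a quantitative form of Maing\'e's lemma and divides by the weights, which is why $\mathcal P$ is needed. Here the near-minimality \eqref{e:x} is used as it stands, Lemma~\ref{l:anchor} and Step~2 replace both cases, and $\mathcal P$ does not occur. The rates reflect this. The functional in \cite{DP} iterates, on the order of $N^4(k+1)^4$ times, a function which is itself defined by an iteration involving $f$. Computing $\Phi(k,f)$ takes $12N^2(k+1)^2$ evaluations of $f$ in all.

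\end{document}
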